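# Near-Optimal Selection and Ordering of Dependent Sources in Minor-Free Dependency Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When data sources copy from one another, an integration system must decide which sources to query and in what order. In the model of Das Sarma, Dong and Halevy, each edge of a dependency DAG independently copies a random fraction of tuples. They obtained approximation factors of $1-1/e$ for maximum coverage and $1/2$ for source ordering.

This paper shows that both problems have $(1-\epsilon)$-approximations in randomized quasi-polynomial time when the DAG excludes a fixed minor, for instance when it is planar. Copying fractions, costs, degrees and lengths of copying chains are arbitrary. If some sources individually exceed the budget, the coverage guarantee loses a further inverse-polynomial fraction of all tuples. In particular, influence maximization under independent cascades has a quasi-polynomial approximation scheme on minor-free DAGs.

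## 1. INTRODUCTION

Sources in a large collection often obtain their data from each other, so querying many of them can return few new answers. Das Sarma, Dong and Halevy [9] model this with a DAG whose edges record the fraction of tuples copied. They ask how to choose sources under a budget, how to order them, and what makes these problems hard. Their polynomial-time cases require every copier to take *all* the data of a *single* source.

We show that near-optimal answers need neither restriction, provided the DAG excludes a fixed minor and quasi-polynomial time is allowed. The usual decomposition methods for such graphs do not apply directly.

EXAMPLE 1.1. *Place $N$ sources on a square grid, each copying from its left and lower neighbors. We cannot optimize small blocks separately, because tuples travel far: a chain of 1000 edges with fraction 0.999 delivers over a third of its input. Nor can we tabulate what crosses a line through the grid. Any subset of the $\sqrt N$ sources on the line may hold a given tuple, so the interface is a distribution on $2^{\sqrt N}$ sets.* □

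### 1.1 The Approach

We follow a single tuple and search for it from each selected source.

1. We sample a few sets of sources that hold the tuple and treat them as *obstacles*. A search can almost always avoid the obstacles until it has a substantial chance of success.
2. Outside the obstacles, independent successful searches rarely meet. This is the only step where the excluded minor is needed, and it lets us cut the graph into nested regions.
3. Few searches leave a region, and which ones leave depends only on edges inside it. Two regions therefore interact through short, independent *messages*, which we can guess on a small sample.

### 1.2 Summary of Contributions

Table 1 summarizes the guarantees. To our knowledge, no approximation scheme running in quasi-polynomial time was known even for planar fraction-copying DAGs with unit costs.

Table 1: Approximation factors for fraction-copying DAGs.

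| | Maximum Coverage | Source Ordering |
|---|---|---|
| All DAGs, polynomial time [9] | $1-1/e$ | $1/2$ |
| Minor-free DAGs, quasi-polynomial time | $1-\epsilon$ (Theorem 3.1)ᵃ | $1-\epsilon$ (Theorem 3.2) |

ᵃ With a small additive loss if some source alone exceeds the budget.

Section 2 defines the problems and Section 3 states the theorems. Section 4 builds the regions, Section 5 the messages, and Section 6 the algorithm. All proofs are in Appendix A.

## 2. PROBLEM DEFINITION

**Dependency between sources:** Sources are the vertices of a DAG $G$. Source $v$ independently adds $w(v)$ tuples, and $D=\sum_v w(v)>0$. An edge $x\to y$, with tail $x$ and head $y$, means that $x$ copies a given fraction of the tuples of $y$. For each tuple, each edge is *open* independently with probability equal to its fraction. A source holds the tuple if it *reaches* the tuple's origin along open edges. The expected number of answers from a set $S$ is
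$$f(S)=\sum_v w(v)\Pr[S\text{ reaches }v].$$
This function is monotone and submodular. We write $f(S\mid Z)=f(S\cup Z)-f(Z)$.

**Cost model:** Each source has a given cost $c(x)>0$, and costs add. This covers the three cost models of [9], with source sizes supplied as input in the linear model.

DEFINITION 2.1 (MCP). *Given a budget $B$, maximize $f(S)$ subject to $c(S)\le B$.* □

DEFINITION 2.2 (SOP). *Find an order $\Pi=(x_1,x_2,\dots)$ of all sources maximizing $A(\Pi)=\sum_i c(x_i)f(\{x_1,\dots,x_i\})$.* □

We call $G$ *$K_h$-minor-free* if its underlying undirected graph is. The input length is $n$, and *quasi-polynomial* means $2^{(\log n)^{O(1)}}$.

## 3. MCP AND SOP

### 3.1 Approximation and Its Limits

THEOREM 3.1. *Fix $h$ and $\epsilon>0$. Given an MCP instance on a $K_h$-minor-free fraction-copying DAG and $\delta\in(0,1)$, a randomized algorithm running in time quasi-polynomial in $n/\delta$ returns $S$ with $c(S)\le B$ and*
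$$\mathbb E f(S)\ge(1-\epsilon)\,\mathrm{OPT}-\delta D.$$
*If every source costs at most $B$, as with unit costs, the term $\delta D$ can be dropped.* □

THEOREM 3.2. *Fix $h$ and $\epsilon>0$. On $K_h$-minor-free fraction-copying DAGs, a randomized quasi-polynomial algorithm returns an order $\Pi$ with $\mathbb E A(\Pi)\ge(1-\epsilon)A(\Pi_{opt})$.* □

The first part of the next result is known [10, 14]. The second concerns copying by selection predicates, where edges no longer act independently.

PROPOSITION 3.3. *For every $\epsilon>0$, approximating MCP within $1-1/e+\epsilon$ is NP-hard (1) on full-copying DAGs with unit costs, and (2) on $K_4$-minor-free select-copying DAGs with arbitrary costs.* □

A minor-closed class either excludes some $K_h$ or contains every graph. Thus Theorem 3.1 covers every minor-closed class on which such a scheme can exist, unless NP has randomized quasi-polynomial algorithms.

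### 3.2 Selection in Stages

Both theorems follow from one statement. Write $S_{\le k}=S_1\cup\dots\cup S_k$, and let $\operatorname{avg}_k$ average over *stages* $k=1,\dots,K$.

THEOREM 3.4. *Fix $h$, $K$ and $0<\epsilon\le1/6$. Suppose we are given*

- *a $K_h$-minor-free fraction-copying DAG and sets of sources $Z_1,\dots,Z_K$;*
- *budgets $b_1,\dots,b_K$ of sum at most $B$, and a set $X$ of sources each costing at most $\epsilon B$;*
- *$\Delta\in[D/n,D]$ such that $f(S)\le\Delta$ whenever $S\subseteq X$ and $c(S)\le2B$.*

*In randomized quasi-polynomial time we can find $T,S_1,\dots,S_K\subseteq X$ with $c(T)\le3\epsilon B$ and $c(S_k)\le b_k+\epsilon B/K$ such that*
$$\mathbb E\operatorname{avg}_k f(T\cup Z_k\cup S_{\le k})\ge\operatorname{avg}_k f(Z_k\cup S^*_{\le k})-O(\epsilon\Delta)$$
*for all disjoint $S_1^*,\dots,S_K^*\subseteq X$ with $c(S_k^*)\le b_k$.* □

Fix such sets, let $S^*$ be their union, and put $\Lambda=\Delta/D$. Constants in $O(\epsilon\Delta)$ and $O(\epsilon^2\Lambda)$ are absolute. Other asymptotic bounds in Sections 4–6 may depend on $h,K,\epsilon$. By padding, we assume $n$ is large.

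LEMMA 3.5. *For Theorem 3.4 we may assume the following, after increasing $h$ and enlarging $G$ polynomially.*

1. *Every edge has fraction $1/2$, parallel edges are allowed, and there is a distinguished sink $r$. Let $g(S)=\Pr[S\text{ reaches }r]$.*
2. *Costs and budgets are multiples of $\epsilon B/(Kn)$, and the budgets sum to at most $2B$.*
3. *The set $T$ is already chosen, $g(T),g(S^*)\le\epsilon\Lambda$, and $g(\{x\}\mid T)\le\lambda(x):=2\Lambda c(x)/B$ for all $x\in X$.*

*It then suffices to find $S_k\subseteq X$ with $c(S_k)\le b_k$ and*
$$\mathbb E\operatorname{avg}_k g(S_{\le k}\mid T\cup Z_k)\ge\operatorname{avg}_k g(S^*_{\le k}\mid T\cup Z_k)-O(\epsilon^2\Lambda).\tag{1}$$
□

We call $\lambda(x)$ the *load* of $x$. Loads are at least $n^{-3}$, and $S^*$ has total load at most $4\Lambda$. Set
$$a=\lceil\log_2 n\rceil^6,\qquad \mu_\ell=(4/5)^\ell,\qquad \theta_\ell=\mu_\ell/a^3,\qquad J_\ell=\lceil a/\mu_\ell\rceil .$$
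Let $L=O(\log n)$ be the first level with $\theta_L\le n^{-3}$. A source is *small* if $\lambda(x)<\theta_0$. Its *home level* $\ell(x)$ is the largest $\ell$ with $\lambda(x)<\theta_\ell$, or $0$ if it is not small.

A *configuration* $\omega$ assigns a fair coin to each edge. Let $R=R(\omega)$ be the set of vertices reaching $r$. We call $\omega$ *fresh* if $R\cap T=\emptyset$. Number the edges $e_1,\dots,e_m$ by the topological position of their tails, so that indices increase along paths. An edge is *before* $t$ if its index is less than $t$.

The algorithm estimates reachability probabilities from one polynomial-size sample of configurations, overwriting any coins already known. There are only $2^{n^{O(1)}}$ such probabilities. By Hoeffding's inequality, all estimates are within $n^{-4}$ except with probability $2^{-n}$. We fix an accurate sample, so the estimates are deterministic functions.

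## 4. PARTITIONING THE GRAPH

### 4.1 Obstacles

The *backward exploration* of a configuration starts with $Q=\{r\}$ and does the following for $t=m,\dots,0$.

- Let $\alpha_t$ be the probability that $T$ does not reach $Q$ using $e_1,\dots,e_t$. If its estimate is below $2\epsilon$, halt.
- Otherwise, if $t\ge1$ and the head of $e_t$ is in $Q$, *examine* $e_t$ and add its tail to $Q$ if it is open.

The exploration halts only if $\alpha_t<3\epsilon$ and continues only if $\alpha_t\ge\epsilon$. If it never halts, the configuration is *complete*. It is then fresh, $Q$ ends as $R$, and all edges into $R$ are examined.

LEMMA 4.1. *A configuration is fresh but not complete with probability at most $6\epsilon^2\Lambda$.* □

The algorithm draws $J_L$ independent configurations, called *obstacles*. Let $U_\ell$ be the union of the sets $R$ of the complete ones among the first $J_\ell$.

LEMMA 4.2. *Let $x$ be small. For each choice of obstacles there are times $\sigma_0,\dots,\sigma_L\in\{1,\dots,m+1,\infty\}$, depending on $\omega$, with these properties.*

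1. *The event $\sigma_\ell=t$ is determined by the coins before $t$, and $\Pr[\sigma_\ell<\infty]\le\lambda(x)/(a\theta_\ell)$.*
2. *Say that $x$* bypasses *the obstacles if $\sigma_0<\infty$ and some open path from $x$ to $r$ has, for every $\ell$, no edge before $\sigma_\ell$ with head in $U_\ell$. Averaged over the obstacles,*
$$\Pr[\omega\text{ fresh},\ x\in R,\ x\text{ does not bypass}]=O(\lambda(x)\log^2 n/a).\quad\square$$

### 4.2 Regions

An *outcome* is a random configuration together with a uniform stage $k$. It is a *hit* if the configuration is complete and $R\cap S^*_{\le k}\ne\emptyset$. The *owner* of a hit is the first member of this intersection in a fixed order. Its *level-$\ell$ piece* is the owner's component in the undirected graph induced by $R\setminus U_\ell$, or $\emptyset$ if the owner lies in $U_\ell$.

LEMMA 4.3. *Averaged over the obstacles, two independent outcomes are hits with intersecting level-$\ell$ pieces with probability $O(\Lambda/J_\ell)$.* □

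So the pieces can be separated cheaply. Their distribution depends on the unknown $S^*$, so we list candidate separations. Let $\chi(\pi)$ be the probability that two sets drawn independently from a distribution $\pi$ intersect.

LEMMA 4.4. *Given a family $\mathcal F$ of polynomially many nonempty connected vertex sets, we can compute in randomized quasi-polynomial time a list $\mathcal L$ of pairs $(A',A'')$ of disjoint vertex sets with the following property. For every distribution $\pi$ on $\mathcal F$, some pair satisfies:*

- *the sets contained in $A'$ have measure at most $4/5$, and so do those contained in $A''$;*
- *the remaining sets have measure $O(\log n\cdot\sqrt{\chi(\pi)+1/a})$.* □

The algorithm draws a new polynomial-size sample of outcomes and lets $\mathcal F$ consist of the components of $R\setminus U_\ell$, over all samples and levels. It computes $\mathcal L$ and adds the trivial pair $(V(G),\emptyset)$.

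The level-$0$ *region* is $V(G)$. A region $P$ of level $\ell<L$ and a pair in $\mathcal L$ give two children $P\cap A'$ and $P\cap A''$ of level $\ell+1$. A region remembers its ancestors. A *hierarchy* chooses one pair for the root, one for each resulting child, and so on.

LEMMA 4.5. *For each choice of obstacles and sample, there are a hierarchy and a set $S^\circ\subseteq S^*$ such that:*

1. *each $x\in S^\circ$ lies in a region of level $\ell(x)$;*
2. *in each region $P$ of level $\ell$, the sources $x\in S^\circ\cap P$ with $\ell(x)\ge\ell$ have total load at most $a\mu_\ell$;*
3. *averaged over these choices, a new outcome is an unconfined hit with probability $o(\Lambda)$.*

*Here a hit is* confined *if its owner $x$ is in $S^\circ$ and, for $1\le\ell\le\ell(x)$, its level-$\ell$ piece is nonempty and lies in the level-$\ell$ region of $x$.* □

## 5. LEAVING A REGION

A *located source* is a source $x\in X$ together with a stage and a level-$\ell(x)$ region containing it. It *passes through* that region and its ancestors, $P_0\supseteq\dots\supseteq P_{\ell(x)}$. There are quasi-polynomially many located sources. Lemma 4.5 locates the members of $S^\circ$.

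The *search* of a small located source maintains a set $Y_t$, starting with $Y_1=\{x\}$. Let $\mathcal E_t$ be the event that $Y_t$ reaches $r$ using edges of index at least $t$, and define
$$V_t=\Pr[\mathcal E_t\text{ and }\omega\text{ fresh}\mid\text{coins examined by this search before }t].$$
For $\ell\le\ell(x)$, the *exit time* $\tau_\ell(x)$ is the first $t\le m+1$ at which the estimate of $V_t$ is at least $\theta_\ell$, or $\infty$ if there is none.

At step $t$, let $\ell\le\ell(x)$ be largest with $\tau_\ell(x)>t$. The search examines $e_t$ if such a level exists, the tail is in $Y_t$, and the head is in $P_\ell$. It adds the head if the edge is open. A source that is not small has $\tau_0(x)=1$ and examines nothing.

The *coins of* a region are those of the edges with tail in it.

LEMMA 5.1. *For $j\le\ell\le\ell(x)$:*

1. *the event $\tau_\ell(x)=t$ is determined by the coins of $P_\ell$ before $t$;*
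2. *$\Pr[\tau_\ell(x)<\infty]\le2\lambda(x)/\theta_\ell$;*
3. *given any values of the coins before $t$ for which $\tau_\ell(x)=t$, the probability of $\tau_j(x)<\infty$ is at most $6\theta_\ell/\theta_j$.* □

The times $\sigma_\ell$ of Lemma 4.2 use coins from the whole graph, whereas a search sees only its own. The following inequality lets us show that little is lost.

LEMMA 5.2. *In a DAG with independently open edges, let $W$ and $Y$ be disjoint vertex sets, and let $u$ be the probability that $W$ does not reach $Y$. With probability at least $u(1+\ln(1/u))$, all open paths from $W$ to $Y$ can be destroyed by deleting at most one edge with tail outside $Y$.* □

For $x\in S^\circ$, run its search to the end, and then reveal $e_m,e_{m-1},\dots$ until some $\mathcal E_t$ is seen to hold. This happens exactly when $x\in R$. We call the revealed coins the *certificate* of $x$, and let $\rho_x$ be the probability of freshness given the certificate. Put $\kappa=\exp(-\epsilon^{-3})$.

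LEMMA 5.3. *The probability that $\omega$ is fresh and some $x\in S^\circ\cap R$ has $\rho_x<\kappa$ is $O(\epsilon^2\Lambda)$.* □

THEOREM 5.4. *Averaged over the obstacles and sample, the following event has probability $O(\epsilon^2\Lambda)$: the outcome is fresh and $R\cap S^*_{\le k}\neq\emptyset$, but no $x\in R\cap S^*_{\le k}\cap S^\circ$ has $\tau_0(x)<\infty$.* □

## 6. THE SELECTION ALGORITHM

A *plan* for a region $P$ of level $\ell$ is either empty or consists of a pair in $\mathcal L$, plans for the two children $P',P''$, and a set $H$ of sources located at $P$ itself. It is *admissible* if each of its subplans at a level $j$, including itself, has total load at most $a\mu_j$.

Let $N=a^8$. The *message* $C(\omega)$ of a plan is built from the messages $C',C''$ of its children. Sort the members of $C'(\omega)\cup C''(\omega)\cup H$ with finite $\tau_\ell$ by that time, breaking ties in a fixed order. Keep the first $N$ and *cut* the others. The empty plan has the empty message.

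LEMMA 6.1. *For an admissible plan for $P$ of load at most $y\le a\mu_\ell$ and any $j\le\ell$, the probability that some source cut at $P$ has $\tau_j<\infty$ is $O(y/(a^4\theta_j))$.* □

Put $N_\ell=(2(L-\ell)+3)N$. A *context* for $P$ is a real function $\Gamma(\omega,C)$, defined for sets $C$ of at most $N_\ell$ located sources passing through $P$, that ignores members with $\tau_\ell=\infty$. For a map $\omega\mapsto C(\omega)$, write $\Gamma[C]=\mathbb E_\omega\Gamma(\omega,C(\omega))$.

The *root context* is the fraction of stages $k$ for which $R\cap(T\cup Z_k)=\emptyset$ and $R$ contains a member of $C$ with stage at most $k$ and $\tau_0<\infty$.

To derive a context for a child $P'$, draw configurations $\omega^1,\dots,\omega^I$, where $I$ is polylogarithmic and fixed in the appendix. Guess sets $W_1,\dots,W_I$ of at most $2N$ located sources passing through $P$. They stand for the sibling's message together with $H$. Define
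$$\Gamma'(\omega,C)=\frac1I\sum_{i=1}^I\ \sum_{\substack{x\in C\\ \tau_{\ell+1}(x)<\infty}}\Big(\Gamma(\omega^{i,x},C_x\cup\{x\}\cup W_i)-\Gamma(\omega^{i,x},C_x\cup W_i)\Big).\tag{2}$$
Here exit times $\tau_{\ell+1}$ are evaluated at $\omega$, and $C_x$ is the set of members preceding $x$ in their order. The configuration $\omega^{i,x}$ takes the coins of $P'$ before $\tau_{\ell+1}(x)$ from $\omega$ and all other coins from $\omega^i$.

```
0: Input: Region P of level l, context Γ, stage budgets b.
   Output: An admissible plan for P within b.
1: if (l = L or b = 0) return the empty plan;
2: foreach (pair in the list, set H, and budgets b', b'' such that
      b' + b'' + c(H) <= b in every stage and each of b', b''
      allows load at most a·μ_{l+1})
3:     Draw I new configurations for each child;
4:     For each child and each guess W_1..W_I, call SELECT on
       that child with its budgets and the context (2);
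5:     Combine H with every two returned plans, one per child;
6: return the combined plan with the largest estimate of Γ[C].
```

Algorithm 1: SELECT.

THEOREM 6.2. *Called on the root with the root context and budgets $b_1,\dots,b_K$, Algorithm* SELECT *runs in quasi-polynomial time and returns a plan whose sources satisfy (1).* □

With Lemma 3.5, this proves Theorem 3.4.

## 7. CONCLUSIONS AND RELATED WORK

We gave approximation schemes for selecting and ordering sources in minor-free fraction-copying DAGs. The exponent of $\log n$ in the running time is large, and polynomial-time schemes remain open. Our proofs use acyclicity throughout, and we have not treated the cost-minimization problem of [9].

MCP with fraction-copying is influence maximization under independent cascades [14], restricted to DAGs. Approximation schemes were known for bidirected trees [4] and in-arborescences [18]. On graphs of bounded treewidth the greedy algorithm can be run exactly [20]. For deterministic set systems, planar support graphs give a scheme with unit costs [7], and low shallow-cell complexity gives a constant above $1-1/e$ with arbitrary costs [5]. These results do not directly apply here, since our objective averages exponentially many set systems.

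Several tools are borrowed. The sets $R$ are the reverse reachable sets of [6]. Exchanging coins along an exploration is a familiar percolation technique; see [11]. Lemma 4.3 combines Clarkson–Shor sampling [8] with a subdivision argument like that of [16]. Lemma 4.4 uses multiplicative weights as in [12]. Recursion over guessed separators follows [2], guessing answers on a sample follows [1, 3], and guessing the most valuable sources follows [15]. We know of no earlier statement of Lemmas 4.2 and 5.2.

## 8. REFERENCES

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *Proc. of CCC*, 2014.

[2] A. Adamaszek and A. Wiese. Approximation schemes for maximum weight independent set of rectangles. In *Proc. of FOCS*, 2013.

[3] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. In *Proc. of STOC*, 1995.

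[4] S. Bharathi, D. Kempe, and M. Salek. Competitive influence maximization in social networks. In *Proc. of WINE*, 2007.

[5] S. Bhore, T. M. Chan, and P. Manurangsi. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160, 2026.

[6] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In *Proc. of SODA*, 2014.

[7] S. Chaplick, M. De, A. Ravsky, and J. Spoerhase. Approximation schemes for geometric coverage problems. In *Proc. of ESA*, 2018.

[8] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4, 1989.

[9] A. Das Sarma, X. L. Dong, and A. Halevy. Data integration with dependent sources. In *Proc. of EDBT*, 2011.

[10] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[11] N. Gladkov. Percolation inequalities and decision trees. arXiv:2408.08457, 2024.

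[12] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *Proc. of FOCS*, 2010.

[13] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.

[14] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *Proc. of KDD*, 2003.

[15] S. Khuller, A. Moss, and J. Naor. The budgeted maximum coverage problem. *Inf. Process. Lett.*, 70(1), 1999.

[16] T. Korhonen and D. Lokshtanov. Induced-minor-free graphs: Separator theorem, subexponential algorithms, and improved hardness of recognition. In *Proc. of SODA*, 2024. arXiv:2308.04795.

[17] J. R. Lee. Separators in region intersection graphs. In *Proc. of ITCS*, 2017.

[18] P. Liu and B. Tao. Algorithms and complexity of influence maximization on directed acyclic graphs. arXiv:2606.00585, 2026.

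[19] W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann.*, 174, 1967.

[20] M. Požar. Exact greedy influence maximization in linear time on bounded-treewidth graphs. arXiv:2609.19960, 2026.

[21] Y.-F. Ren and H.-Y. Liang. On the best constant in Marcinkiewicz–Zygmund inequality. *Statist. Probab. Lett.*, 53, 2001.

## APPENDIX

## A. PROOFS

**Proof of Theorem 3.1:** Order an optimal solution greedily by marginal value, and guess its first $\lceil\epsilon^{-2}\rceil$ members, $Z$. If these exhaust it, we are done. Otherwise each remaining member adds at most $\epsilon^2\mathrm{OPT}$ to $Z$. Put $B'=B-c(Z)$ and $X=\{x\notin Z:c(x)\le\epsilon B'\}$. At most $1/\epsilon$ remaining members lie outside $X$, so dropping them loses at most $\epsilon\,\mathrm{OPT}$.

A subset of $X$ costing at most $2B'$ splits into three feasible sets. We can therefore guess a valid $\Delta\le6\,\mathrm{OPT}+2D/n$ among the numbers $D/2^i$. Apply Theorem 3.4 with $K=1$, $Z_1=Z$ and budget $B'$. The output $T\cup S_1$ costs at most $(1+4\epsilon)B'$.

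Order the output arbitrarily, and assign each member its marginal value over $Z$ and its predecessors. By submodularity, any subset adds to $Z$ at least its assigned value. Take members by decreasing value per cost until the next exceeds $B'$. This retains at least a $(1-\epsilon)/(1+4\epsilon)$ fraction of the value.

The best result over all guesses, judged by sampling, has expected value $(1-O(\epsilon))\mathrm{OPT}-O(D/n)$. Rescale $\epsilon$ and pad $n$ to a large multiple of $1/\delta$. If every source is affordable, then $\mathrm{OPT}\ge D/n$ for the original $n$, and $\delta=\epsilon/n$ suffices. □

**Proof of Theorem 3.2:** Scale the total cost to $1$ and let $K=1/\epsilon$ be an integer. Then $A(\Pi)=\int_0^1 f(\text{sources started by time }s)\,ds$. An order and its reverse have areas summing to at least $D$, so $A(\Pi_{opt})\ge D/2$.

Let bucket $k$ contain the sources that $\Pi_{opt}$ starts in $[(k-1)\epsilon,k\epsilon)$. Then $A(\Pi_{opt})\le\operatorname{avg}_k f(\text{buckets}\le k)$. Call a source *expensive* if it costs more than $\epsilon$. Such a source is last in its bucket. Guess the buckets of the expensive sources, and let $Z_k$ contain those in buckets $\le k$. Guess the cost $b_k$ of the other sources in bucket $k$, rounded up to a multiple of $\epsilon^2$. Apply Theorem 3.4 to the inexpensive sources with $B=2$ and $\Delta=D$.

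Query $T$ and all $S_k$ with $b_k=0$ first. Then, for $k=1,\dots,K$, query $S_k$ followed by the expensive source of bucket $k$, if any. Finish with the remaining sources, always skipping repetitions.

If bucket $j$ is nonempty, the inexpensive sources of buckets $\le j$ and the expensive sources of buckets $<j$ cost at most $(j+1)\epsilon$ together. Our extra costs total $O(\epsilon)$. Hence all of $T\cup Z_k\cup S_{\le k}$ starts by time $(k+O(1))\epsilon$. The expected area is at least $A(\Pi_{opt})-O(\epsilon D)$. Return the best order over all guesses, judged by sampling, and rescale $\epsilon$. □

**Proof of Proposition 3.3:** We reduce from choosing $k$ sets with maximum union, which is NP-hard to approximate within $1-1/e+\epsilon$ [10]. For (1), each element is a source with one tuple, and each set copies from its elements.

For (2), a single source of cost $k+1$ holds a tuple with attribute value $i$ for each element $i$. For each set and each element $i$ in it, a relay copies the tuple with value $i$. Each set copies from its own relays. Relays and sets cost $1$, and the budget is $k$. The graph is a forest plus one vertex, so it has no $K_4$ minor.

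In both cases a chosen element or relay can be replaced by a set containing it. □

**Proof of Lemma 3.5:** Add a sink $r$ and an edge $v\to r$ of fraction $\epsilon w(v)/D$ for each $v$. Condition on the old edges. The new edges leaving vertices reached by $Z$ are all closed with probability at least $1-\epsilon$. Those leaving the further vertices reached by $S$ have total fraction $y\le\epsilon$, and at least one is open with probability in $[(1-\epsilon)y,y]$. Thus
$$(1-2\epsilon)\,\epsilon f(S\mid Z)/D\le g(S\mid Z)\le\epsilon f(S\mid Z)/D.$$
Consequently $g(S)\le\epsilon\Lambda$ for $S\subseteq X$ of cost at most $2B$. Adding $\operatorname{avg}_k g(T\mid Z_k)$ to both sides of (1) and applying these bounds gives the guarantee of Theorem 3.4.

Round each fraction down to a multiple of $2^{-n}$ below $1$, which changes $g$ negligibly, and delete edges of fraction $0$. Realize a fraction $q<1/2$ as a fair edge in series with a network for $2q$, and $q>1/2$ as a fair edge in parallel with a network for $2q-1$. Adding $r$ raises $h$ by at most one. Series-parallel replacements create no $K_j$ minor for $j\ge4$.

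Round costs up to multiples of $\epsilon B/(Kn)$. Increase each budget by $\epsilon B/K$ and round it down to such a multiple. The sets $S_k^*$ remain feasible.

Build $T$ greedily by estimated marginal $g$-value per cost, until $c(T)\ge\epsilon B$ or $T=X$. Then $c(T)\le3\epsilon B$ and the gains sum to at most $\epsilon\Lambda$. By submodularity, every remaining ratio is at most $\Lambda/B$ plus the estimation error, hence at most $2\Lambda/B$. □

**Proof of Lemma 4.1:** The number $\alpha_t$ is the conditional probability of freshness. Given a halt, it is at most $3\epsilon\le1/2$. So a halt has probability at most $2g(T)\le2\epsilon\Lambda$, and the claim follows. □

**Proof of Lemma 4.2:** *The run.* We define a forward run with sets $Y_t$, starting from $Y_1=\{x\}$. Let $M_t$ be the probability, given *all* coins before $t$, that $\omega$ is fresh and $Y_t$ reaches $r$ using edges of index at least $t$. Let $\sigma_\ell$ be the first time with $M_t\ge a\theta_\ell$.

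An obstacle has level $\ell$ if its index is in $(J_{\ell-1},J_\ell]$, where $J_{-1}=0$. Whether or not it is complete, it *blocks* its examined edges at times $t<\sigma_\ell$. The run examines $e_t$ if the edge is not blocked and its tail is in $Y_t$ and is not reached from $T$. It adds the head if the edge is open.

The events defining $M_t$ decrease with $t$, so $M_t$ is a supermartingale. Also $M_1\le\lambda(x)$, and $M_{t+1}\le2M_t$ because coins are fair. The maximal inequality gives (1).

If $M_{m+1}=1$, the run has found a bypassing path. It therefore suffices to bound $M_1-\mathbb EM_{m+1}$. Without obstacles this is zero, since in a fresh configuration no vertex reached from $T$ reaches $r$.

*Inserting one obstacle.* Insert the obstacles in index order, and consider a new obstacle $\omega'$ of level $\ell$ with examined edges $E'$. If $M_1\ge a\theta_\ell$ it has no effect. Otherwise put $\sigma=\min(\sigma_\ell,m+1)$ and
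$$\Phi=\mathbb E[M_{m+1}\mid\text{coins before }\sigma]\in[0,2a\theta_\ell].$$
The value $\Phi$ is a function of $\sigma$, $Y_\sigma$, and the set reached from $T$ before $\sigma$. It is the same function with or without the new obstacle.

Generate $\omega$ from independent configurations $\omega^T$ and $\omega^x$. Let $F$ be the set reached from $T$ in $\omega^T$. Use $\omega^T$ on edges with tail in $F$, and $\omega^x$ elsewhere. The run examines only coins of $\omega^x$.

Let $\omega^*$ equal $\omega'$ on $E'$ and $\omega^x$ elsewhere. It is uniform and independent of $\omega^T$. Compare the run without the new obstacle on $(\omega^T,\omega^*)$ and the run with it on $(\omega^T,\omega^x)$. They agree up to $\sigma$ unless the former examines an open edge of $E'$. Call this a *collision*. The expected loss is at most $2a\theta_\ell\Pr[\text{collision}]$.

*Bounding collisions.* Fix $\omega'$ with $E'\ne\emptyset$. Let $e_t$ be the last edge it examined, $z$ the tail of $e_t$, and $Q^-$ and $Q^+\subseteq Q^-\cup\{z\}$ its sets just before and after this step. A collision gives an $\omega^*$-open path from $x$ to $Q^+$ that avoids $F$. Stop the path at its first vertex in $Q^+$. Its last edge, if any, is before $t$: otherwise $\omega'$ examined that edge and put its tail in $Q^+$. So the whole path is before $t$ and is open in $\omega^x$.

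Let $F'\subseteq F$ be the set reached from $T$ using edges before $t$. For a vertex set $Y$, let $H_Y(\omega^T)$ be the probability over $\omega^x$ of an open path from $x$ to $Y$ that is before $t$ and avoids $F'$. Both $H_Y$ and the event $\mathcal A=\{F'\cap Q^-=\emptyset\}$ are decreasing in $\omega^T$, and $\Pr[\mathcal A]\ge\alpha_t\ge\epsilon$. Decreasing functions of independent coins are nonnegatively correlated [13], so
$$\epsilon\,\mathbb EH_Y\le\mathbb E[H_Y\mathbf 1_{\mathcal A}].$$

Let $q(Y)$ be the probability that $x$ reaches $Y$ and $T$ does not, using edges before $t$. For $Y=Q^-$ the right side is at most $q(Q^-)$. For $Y=\{z\}$ it is at most $q(Q^-\cup\{z\})$, since $H_{\{z\}}>0$ implies $z\notin F'$. These two bounds sum to $2q_t$, where $q_t$ is the probability that $\omega'$ is fresh and $x\in R(\omega')$, given its backward exploration just before $e_t$. Hence $\Pr[\text{collision}\mid\omega']\le(2/\epsilon)\max_t q_t$.

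As $t$ decreases, $q_t$ is a $[0,1]$-valued martingale starting at most at $\lambda(x)$. Therefore
$$\mathbb E\max_tq_t\le\int_0^1\min(1,\lambda(x)/y)\,dy=O(\lambda(x)\log n).$$
Sum over the obstacles, using $\sum_\ell 2a\theta_\ell J_\ell=O(\log n/a)$. □

**Proof of Lemma 4.3:** Give each of the first $J=J_\ell$ obstacles a random stage. Together with the two new outcomes, we have $J+2$ independent outcomes. Form a graph on the hits among them. Join $i$ and $j$ if their pieces intersect when all other outcomes serve as the obstacles. Let $Y_{ij}$ be the union of these two pieces. It is connected, contains both owners, lies in $R_i\cup R_j$, and avoids the set $R$ of every other hit. Thus edges with no common endpoint have disjoint sets $Y_{ij}$.

By Mader's theorem [19], for some $d=d(h)$, every graph with more than $d$ edges per vertex contains a subdivision of $K_h$ whose branch paths have at least three edges each. Suppose ours does. For each branch vertex, take the union of the sets of its incident edges in the subdivision. These $h$ sets are connected and disjoint. For each branch path, the sets of its inner edges have a connected union. That union meets the two corresponding branch sets, and avoids all other branch sets and all other such unions. This gives a $K_h$ minor in $G$, a contradiction.

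The expected number of edges is thus at most $d(J+2)\Lambda$. By symmetry it equals $\binom{J+2}{2}$ times the probability in question. □

**Proof of Lemma 4.4:** Intersection graphs of connected sets in a $K_h$-minor-free graph exclude a subdivided $K_h$ as an induced minor [17]. By [16, Theorem 1.1], given such a graph with $v$ vertices and $e$ edges, we can find in randomized polynomial time $O(\sqrt e\log v)$ vertices whose removal leaves components of size at most $2v/3$.

First suppose $\pi$ is known and has full support. Take $\lceil a|\mathcal F|\pi(F)\rceil$ copies of each $F\in\mathcal F$. The uniform distribution on copies is within total variation distance $1/a$ of $\pi$. The separator of their intersection graph removes a fraction $s=O(\log n\sqrt{\chi(\pi)+1/a})$ of the copies. Divide the components into two groups, each with at most $2/3$ of the copies, and let $A',A''$ be their unions. Each side has measure at most $2/3+s+1/a$, and the remainder at most $s+1/a$.

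For unknown $\pi$, start with the uniform distribution $\hat\pi$ and compute its pair. The *tests* are the three subfamilies defined by this pair, the subfamilies $\{F:F\cap F_0\neq\emptyset\}$ for $F_0\in\mathcal F$, and their complements.

If $\pi$ and $\hat\pi$ agree within $1/a$ on all tests, then $\chi(\hat\pi)\le\chi(\pi)+2/a$. The current pair then works if $s\le1/10$, and $(\emptyset,\emptyset)$ meets the stated bound otherwise.

If not, some test $\mathcal T$ has $\pi(\mathcal T)>\hat\pi(\mathcal T)+1/a$. Multiply $\hat\pi$ by $e^{1/a}$ on $\mathcal T$, normalize, and repeat. By Hoeffding's lemma, the relative entropy of $\pi$ with respect to $\hat\pi$ falls by at least $1/a^2-1/(8a^2)$. It starts at most at $\ln|\mathcal F|$, so there are at most $2a^2\ln|\mathcal F|$ updates.

Enumerate all sequences of tests up to this length. List their pairs and $(\emptyset,\emptyset)$. □

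**Proof of Lemma 4.5:** Let $\nu$ be the empirical measure of the sample, and start with $S^\circ=S^*$. Discard hits whose owner $x$ has $\ell(x)\ge1$ and lies in $U_{\ell(x)}$. For each such $x$ this has probability at most $J_{\ell(x)}\lambda(x)\le2/a^2$ over the obstacles, so the expected loss is $o(\Lambda)$.

Give the other hits to the root and proceed downward. We maintain that a level-$\ell$ region $P$ holds hits of measure at most $\mu_\ell$, whose level-$\ell$ pieces lie in $P$.

If (2) fails at $P$, remove the sources it counts from $S^\circ$ and discard the hits held by $P$. The loss is at most $1/a$ times the removed load, so these losses total at most $4\Lambda/a$.

Next, set aside the hits whose owner has home level $\ell$; they are confined. Let $\nu_P$ be the measure of the rest. If $\nu_P\le\mu_{\ell+1}$, use the trivial pair. Otherwise apply Lemma 4.4 to the distribution $\pi_P$ of their level-$(\ell+1)$ pieces. Pass each hit to the child containing its piece, or discard it if there is none.

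Summing over the level-$\ell$ regions where Lemma 4.4 is used, Cauchy–Schwarz gives
$$\sum_P\nu_P\sqrt{\chi(\pi_P)}\le\Big(\sum_P\nu_P\Big)^{1/2}\Big(\sum_P\nu_P^2\chi(\pi_P)/\mu_{\ell+1}\Big)^{1/2}.$$
The first sum on the right has expectation at most $\Lambda$. If the sample has at least $J_L$ members, Lemma 4.3 bounds the expectation of the second by $O(\Lambda/a)$, including pairs that repeat a sample. The expected loss over all levels is thus $O(\Lambda\log^2n/\sqrt a)=o(\Lambda)$. Finally remove the sources violating (1). They own no surviving hit.

Given the obstacles, confinement is determined by $S^\circ$ and the vertex sets of the hierarchy, which have $2^{n^{O(1)}}$ possibilities. With a large enough polynomial sample, all these events have empirical measure within $n^{-2}=o(\Lambda)$ of their probability, except with probability $2^{-n}$. This proves (3). □

**Proof of Lemma 5.1:** The claims are immediate if $x$ is not small. Otherwise, before $\tau_\ell$ the search stays in $P_\ell$, giving (1).

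The events $\mathcal E_t$ decrease, so $V_t$ is a supermartingale for the search's history, with $V_1\le\lambda(x)<\theta_\ell$ and $V_{t+1}\le2V_t$. At a finite $\tau_\ell$ its value therefore lies in $[\theta_\ell/2,3\theta_\ell]$. The maximal inequality gives (2) and (3). For (3), note that unexamined earlier coins do not affect the future of the search. □

**Proof of Lemma 5.2:** Delete edges into $W$ and out of $Y$, and merge $Y$ into a sink $y$, placed last. We process the vertices outside $W$ in topological order, maintaining a set of *live* edges divided into classes. Each class has a *gate*: an edge lying on every open path from $W$ that ends with an edge of the class. Initially each edge out of $W$ is its own class and gate.

To process a vertex $z$, reveal its live incoming edges one at a time and discard the closed ones. If $z\ne y$ and some remain, replace them by the edges out of $z$:

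- If the remaining edges belong to one class, the new edges join that class.
- If they belong to several classes, each new edge becomes its own class and gate.

Let $u$ now denote the conditional probability that no open path to $y$ begins with a live edge. Let $u_i\ge u$ be the same probability with class $i$ ignored. Define
$$\Psi=u(1-\ln u)+\sum_i\Big(u_i-u+u\ln\frac{u}{u_i}\Big),$$
where the logarithmic terms are $0$ if $u=0$. Each summand is nonnegative, and an empty class contributes $0$.

When an edge of class $1$ is revealed, $u_1$ is unchanged, while $u$ and the other $u_i$ keep their expectations. We can rewrite
$$\Psi=u_1-u\ln u_1+\sum_{i\ne1}\Big(u_i-u+u\ln\frac u{u_i}\Big).$$
Since $u\ln(u/u_i)$ is jointly convex, $\mathbb E\Psi$ does not decrease.

A replacement changes neither $u$ nor any existing $u_i$. In the case of several classes, this is because $z$ is still reached when any one old class is ignored. New classes only add nonnegative terms.

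At the end, $\Psi=1$ if at most one class has an open edge into $y$, and $\Psi=0$ otherwise. In the former case at most one gate needs to be deleted. Its probability is at least the initial value of $\Psi$, which is at least $u(1-\ln u)$. □

**Proof of Lemma 5.3:** Put $s=\lceil\epsilon^{-2}\rceil$. By the load bound, $\Pr[\text{fresh},\ |R\cap S^*|>s]\le4\Lambda/s$.

Let $W$ contain each member of $S^*$ independently with probability $1/s$. Consider a fresh $\omega$ with $|R\cap S^*|\le s$ and with $\rho_x<\kappa$ for some $x\in S^\circ\cap R$. Then $R\cap(T\cup W)=\{x\}$ with probability at least $1/(es)$ over $W$.

Fix $W$. Call $x\in W\cap R$ *exposed* if deleting at most one edge leaves $x$ as the only member of $W$ reaching $r$.

At most two sources are exposed. Suppose $x,y,z$ are, with edges $e_x,e_y$ for the first two. These edges differ and both lie on an open path from $z$ to $r$, say with $e_x$ later. Some open path from $x$ to $r$ avoids $e_x$, and it must use $e_y$. Switching to it at $e_y$ gives a path from $z$ that avoids $e_x$, a contradiction.

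Now fix $x\in(W\cap S^\circ)\setminus T$ and a certificate with $\rho_x<\kappa$. It exhibits an open path from $x$ to $r$, and the unrevealed coins remain independent. Let $u\le\rho_x$ be the conditional probability that $R\cap(T\cup W)=\{x\}$. Equivalently, $u$ is the probability that $(T\cup W)\setminus\{x\}$ reaches no vertex of that path. If $u>0$, Lemma 5.2 shows that $x$ is exposed with conditional probability at least $u\ln(1/\kappa)$.

Summing over certificates and sources,
$$\sum_x\Pr[R\cap(T\cup W)=\{x\},\ \rho_x<\kappa]\le 2g(S^*)/\ln(1/\kappa)\le2\epsilon^4\Lambda .$$
Average over $W$ and multiply by $es$. □

**Proof of Theorem 5.4:** By Lemmas 4.1, 4.2, 4.5 and 5.3, at a loss of $O(\epsilon^2\Lambda)$ we need only consider confined hits whose owner $x$ is small, bypasses the obstacles, and has $\rho_x\ge\kappa$ and $\tau_0(x)=\infty$.

Take a bypassing path. For $1\le j\le\ell(x)$, its part before $\sigma_j$ lies in the level-$j$ piece, hence in $P_j$. This also holds trivially for $P_0$.

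Let $\ell\le\ell(x)$ be largest with $\tau_\ell>\sigma_\ell$; level $0$ qualifies. At any step $t<\sigma_\ell$, the search works at a level $j\ge\ell$. Either $j=\ell$ or $t<\tau_j\le\sigma_j$, so in both cases $t<\sigma_j$. The search therefore follows the path until $\sigma_\ell$. It follows that $\mathcal E_{\sigma_\ell}$ holds while $V_{\sigma_\ell}\le2\theta_\ell$.

We claim that for every $t$,
$$\Pr[\mathcal E_t,\ \rho_x\ge\kappa\mid\text{all coins before }t]\le V_t/\kappa.$$
This event is determined by the search's history before $t$ and the coins from $t$ on, so we may condition on that history alone. The event is a union of certificates, each making $\omega$ fresh with probability at least $\kappa$. The claim follows from the definition of $V_t$.

The events $\sigma_\ell=t$ and $V_t\le2\theta_\ell$ are determined by the coins before $t$. For fixed $x$ and $\ell$, the remaining hits thus have probability at most
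$$\Pr[\sigma_\ell<\infty]\cdot2\theta_\ell/\kappa\le2\lambda(x)/(a\kappa).$$
The sum over $x$ and $\ell$ is $o(\Lambda)$. □

**Proof of Lemma 6.1:** Members of $H$ have load at least $\theta_{\ell+1}$. With Lemma 5.1(2), this gives
$$\mathbb E|C'|+\mathbb E|C''|+|H|\le z:=2y/\theta_{\ell+1}\le3a^4.$$
If something is cut, one child's message has more than $N/3$ members. If it is $C'$, at most $|C''|+|H|$ sources are cut, because $|C'|\le N$. The children have disjoint coins, so their messages are independent. The expected number cut is therefore at most $2(3z/N)z=O(y/(a^4\theta_\ell))$.

Whether $x$ is cut is determined by the coins before $\tau_\ell(x)$. Apply Lemma 5.1(3). □

**Proof of Theorem 6.2:** Let $p$ be the rounded-up binary logarithm of the number of sets of at most $N_0$ located sources, plus $10\lceil\log_2n\rceil$. Put $I=pa^{11}N_0^4$. Both are polylogarithmic.

*Running time.* Since $|H|\le3a^4$, each call has quasi-polynomially many branches, and the depth is $L$. A context is evaluated with at most $(2IN_0)^L$ evaluations of the root context, and is bounded by $(2N_0)^L$. Quasi-polynomially many samples therefore make the expected loss in line 6 at most $n^{-4}$.

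*An invariant.* Fix all randomness used before the call. A *strategy* for a level-$\ell$ region $P$ maps each $\omega$ to a set $C(\omega)$ of at most $N_\ell$ located sources passing through $P$, such that each event $\{x\in C(\omega),\ \tau_\ell(x)=t\}$ with $t$ finite is determined by the coins of $P$ before $t$. Messages are strategies, and so is $C'\cup C''\cup H$.

For a function $e$ depending on the algorithm's randomness, define
$$\|e\|=\max_\omega\big(\mathbb E\max_C|e(\omega,C)|^p\big)^{1/p}.$$
By the choice of $p$, an $L^p$ bound for every fixed $(\omega,C)$ gives a bound on $\|e\|$ at the cost of a factor $2$. Moreover, suppose an event $\mathcal B$, depending on $\omega$ and the algorithm's randomness, has probability at most $\beta$, where $\beta\ge n^{-10}$. Hölder's inequality gives
$$\mathbb E\big[\max_C|e(\omega,C)|\,\mathbf 1_{\mathcal B}\big]\le\|e\|\beta^{1-1/p}\le2\|e\|\beta.\tag{3}$$

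A random context $\Gamma$ of level $\ell$ is *tame* if there are random functions $e_0,\dots,e_\ell$, with $e_j$ ignoring sources that have $\tau_j=\infty$, such that:

- (a) $\Gamma[C]-\sum_je_j[C]$ is the same for all strategies $C$;
- (b) $\|e_0\|\le1$, and $\|e_j\|\le\theta_j/a$ for $j\ge1$;
- (c) $\|\Gamma\|\le a^4N_0\theta_\ell$.

By (b), $\sum_j\|e_j\|/\theta_j\le2a^3$. The root context is tame with $e_0=\Gamma$.

*Correct guesses preserve tameness.* Let $\Gamma$ be tame, and let $W(\omega)$ be the union of $H$ and the message of some plan for $P''$. That plan may be random, provided the samples $\omega^i$ for $P'$ are independent of it, $\Gamma$ and the $e_j$. Consider (2) with $W_i=W(\omega^i)$, and let $\Gamma^\circ$ be its expectation over these samples.

Let $\Omega_x$ be the set of configurations agreeing with $\omega$ on the coins of $P'$ before $\tau_{\ell+1}(x)$. Then $\omega^{i,x}$ is uniform on $\Omega_x$. Also $W_i=W(\omega^{i,x})$, because $W$ uses no coins of $P'$. Hence
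$$\Gamma^\circ(\omega,C)=\sum_x\mathbb E_{\omega'\in\Omega_x}\big[\Gamma(\omega',C_x\cup\{x\}\cup W(\omega'))-\Gamma(\omega',C_x\cup W(\omega'))\big].\tag{4}$$
For a strategy $C$ of $P'$, membership of $x$, its exit time and the set $C_x$ are constant on $\Omega_x$. Averaging (4) over $\omega$ therefore telescopes:
$$\Gamma^\circ[C]=\Gamma[C\cup W]-\Gamma[W].\tag{5}$$

Put $e_{\ell+1}=\Gamma'-\Gamma^\circ$. By the Marcinkiewicz–Zygmund inequality [21], an average of $I$ independent copies of a variable deviates from its mean, in $L^p$, by $O(\sqrt{p/I})$ times the variable's $L^p$ norm. Apply this conditionally on $\Gamma$ and $W$ to get
$$\|e_{\ell+1}\|\le O(\sqrt{p/I})\,N_0\|\Gamma\|\le\theta_{\ell+1}/a.$$
By (5), the functions $e_j(\omega,C\cup W(\omega))$ for $j\le\ell$, together with $e_{\ell+1}$, satisfy (a) and (b) for $\Gamma'$. The sizes fit because $N_{\ell+1}+2N=N_\ell$.

For (c), fix $\omega$, $C$ and one term $x$ of (4). Consider the strategy that contains $W$ and includes each $x'\in C_x$ exactly on $\Omega_{x'}$. Compare it with the strategy that also includes $x$ on $\Omega_x$. They differ only on $\Omega_x$, which lies in every $\Omega_{x'}$. By (a), we may thus replace $\Gamma$ by $\sum_{j\le\ell}e_j$ in this term.

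Adding $x$ changes $e_j$ only if $\tau_j(x)<\infty$. By Lemma 5.1(3) and Minkowski's inequality, the term has $L^p$ norm at most
$$\sum_{j\le\ell}2\|e_j\|\cdot6\theta_{\ell+1}/\theta_j\le24a^3\theta_{\ell+1}.$$
So $\|\Gamma^\circ\|\le48a^3N_0\theta_{\ell+1}$, and (c) follows.

*Errors at one region.* Let $y\in[n^{-3},a\mu_\ell]$ be the load allowed by the budgets at $P$. Take any plan for $P'$ of load at most $y$, even one depending on the samples. Its message $C'$ is nonempty with probability at most $2y/\theta_{\ell+1}$, and $e_{\ell+1}(\omega,\emptyset)=0$. By (3) and (5),
$$\mathbb E\big|\Gamma'[C']-\Gamma[C'\cup W]+\Gamma[W]\big|\le4y/a.\tag{6}$$
Likewise, for any admissible plan for $P$ within the budgets, (a), (3) and Lemma 6.1 give
$$\mathbb E\big|\Gamma[C]-\Gamma[C'\cup C''\cup H]\big|\le\sum_j\|e_j\|\cdot O\big(y/(a^4\theta_j)\big)=O(y/a).\tag{7}$$

*Induction.* Let $\Gamma$ be tame, and fix an admissible plan within the budgets, with message $C$. We claim that the returned message $\hat C$ satisfies
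$$\mathbb E\,\Gamma[\hat C]\ge\mathbb E\,\Gamma[C]-O((L-\ell)y/a).$$
This is trivial at level $L$ or with zero budget. Otherwise consider the iteration that uses the fixed plan's pair, its set $H$, and the exact costs of its subplans.

For $P'$, take the guess given by $W=C''\cup H$, and let $\hat C'$ be the returned message. By induction and (6), replacing $C'$ with $\hat C'$ in $\Gamma[C'\cup C''\cup H]$ loses at most that child's error plus $O(y/a)$ in expectation.

For $P''$, take the guess given by $W=\hat C'\cup H$. This is independent of the samples for $P''$, so the same argument replaces $C''$ with $\hat C''$. Line 5 includes the resulting plan. Apply (7) to it and to the fixed plan. The children's loads sum to at most $y$, which proves the claim.

*The root.* The total error is $O(L\Lambda/a)=o(\Lambda)$. By Lemma 4.5, the located sources of $S^\circ$ form an admissible plan within the budgets. By Lemma 6.1 with $j=0$, summed over its regions, a source with $\tau_0<\infty$ is cut somewhere with probability $o(\Lambda)$. By Theorem 5.4, this plan has expected root value at least
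$$\operatorname{avg}_k g(S^*_{\le k}\mid T\cup Z_k)-O(\epsilon^2\Lambda).$$
The root value of the returned plan is at most $\operatorname{avg}_k g(S_{\le k}\mid T\cup Z_k)$, where $S_k$ is its set of sources with stage $k$. This proves (1). □
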